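# On the Worst-Case Gap Between Shannon Capacity and the Interactive Capacity of $M$-State Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben-Yishai, Kim, Oshman and Shayevitz showed that two-state protocols can be simulated at the Shannon capacity, by a vertical simulation that works over any discrete memoryless channel. We determine, up to an absolute constant, how much of this guarantee survives with $M$ states. Over all discrete memoryless channels, the worst ratio of the interactive capacity of $M$-state protocols to the Shannon capacity is $\Theta(1/M)$. The converse holds for arbitrary coding schemes when the capacity is at least $M^2\log^2M$ bits per use. On every such channel, including the binary symmetric channel, it holds for schemes that change direction $o(n)$ times on a length-$n$ protocol, as vertical simulation does. In contrast, aperiodic protocols with any fixed number of states can be simulated at the Shannon capacity using private randomness. These include the three-state example on which the earlier methods fail.

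## I. Introduction

When Alice has a long message for Bob, the only property of a memoryless channel that matters is its Shannon capacity. A channel that carries many bits per use is as good as a proportionally faster channel that carries few. In a conversation this is no longer clear. Each party needs the last reply before it can continue, and may have nothing useful with which to fill a long codeword.

Suppose, for example, that a ball is placed under one of $M$ cups. Alice and Bob take turns rearranging the cups according to private plans, and wish to know where the ball goes. If they can talk after every move, they need only report what happened to the ball. If they must talk in long messages, they can report what happened to all the cups, at about $M$ times the cost. The question is whether long messages allow anything substantially better.

For two states they do. Ben-Yishai, Kim, Oshman and Shayevitz [1] cut a finite-state protocol into rows, find the initial state of each row cheaply, and run the rows in parallel, protecting each column by a block code. This *vertical simulation* attains the Shannon capacity for all two-state protocols, and for almost all members of some larger families, such as Markovian protocols. They also give a three-state protocol on which their two methods fail, and point out that this is not a converse.

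This paper proves a converse that is tight in the number of states. If all $M$-state protocols of length $n$ can be simulated with $N$ uses of a channel of capacity $C$, arranged in $r$ turns, then

$$n=O\left(\frac{NC}{M}+rM\log^2M\right).$$

So no refinement of vertical simulation can guarantee a rate above $O(C/M)$. When $C\ge M^2\log^2M$, no coding scheme at all can. In both cases it is optimal, up to a constant factor, for Alice to send her entire strategy. For Markovian protocols we obtain the same bound up to a factor $\log M$. We also show that the three-state example of [1] is not a real obstacle: it belongs to a large class whose members can all be simulated at capacity by a randomized scheme.

Section II states the problem and reviews earlier work. Section III defines finite-state protocols and the hard example. Section IV develops the tools for the converse, which is proved in Section V. Section VI treats aperiodic protocols, and Section VII concludes.

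## II. The Interactive Communication Problem

A length-$n$ protocol generates a transcript $\tau_1,\dots,\tau_n\in\{0,1\}$. Alice produces the odd bits and Bob the even bits, each by applying a private function to the preceding bits.

The parties communicate over a discrete memoryless channel (DMC) $W$, without feedback. Its alphabets are finite, and its Shannon capacity is $C>0$. A *coding scheme* assigns each of $N$ channel uses to one of the parties in advance. A *turn* is a maximal run of uses assigned to the same party. At the end each party outputs a transcript, and the scheme errs if either output is wrong. We allow randomized schemes, and our converses hold even with shared randomness.

For a family $\boldsymbol\Pi$ of protocols, the *interactive capacity* $\mathsf C_{\mathsf I}(\boldsymbol\Pi,W)$ is the supremum of the rates $n/N$ at which the error probability can be made to vanish, uniformly over the family. The *vertical capacity* $\mathsf C_{\mathsf V}(\boldsymbol\Pi,W)$ is defined in the same way for schemes with $o(n)$ turns. Nothing else is assumed about these schemes.

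The schemes of [1] have $O(\sqrt n)$ turns. They are presented for binary-input channels, but access the channel only through block codes. Hence $\mathsf C_{\mathsf V}=\mathsf C_{\mathsf I}=C$ for two-state protocols over every DMC.

Throughout, $\log$ is in base two. In Sections III–V, the constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

### A. Background

Interactive coding originates with Schulman [2]. Kol and Raz [3] and Haeupler [4] studied the rate at low noise, and Haeupler and Velingker [5] studied protocols with long messages. Over binary memoryless symmetric channels, a constant fraction of $C$ is achievable for all protocols [6]. A loss that grows with $M$ therefore requires other channels or a restriction on turns.

Trade-offs between rounds and communication are classically proved for pointer chasing [7]–[9]. There, two pointer tables are reused, so the bounds cannot exceed the size of the tables. Computing an iterated product in a non-abelian group takes linear communication [10], but this alone does not bound the cost of following one state. We need a bound of order $Mn$ that tolerates a number of rounds linear in $n$.

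Our proof borrows two tools. The first is blockwise density [11] and its restoration [12], from query-to-communication lifting; Mao, Yang and Zhang [9] applied these to pointer chasing. The general lifting theorem for inner products [13] needs gadgets of length $\Omega(\log n)$. Here it could only address schemes with $O(n/\log n)$ turns, which would not bound the interactive capacity of a fixed channel.

The second tool is the length-independent weight bound for regular branching programs [14], with its Fourier consequences [15], [16]. Lemma 3 is a version of it, and it lets us use gadgets whose length does not depend on $n$.

## III. Finite-State Protocols

**Definition 1** ([1]). An *$M$-state protocol* has a state space $\mathcal S$ of size $M$, an initial state $s_0$ and a state-advance function $\eta$, all known to both parties. It evolves by

$$\tau_i=\psi_i(s_{i-1}),\qquad s_i=\eta(s_{i-1},\tau_i),$$

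where the transmission function $\psi_i:\mathcal S\to\{0,1\}$ is known only to the speaker at time $i$. The family of these protocols is $\boldsymbol\Phi_M$. A protocol is *Markovian* if its state is the last $\log M$ transcript bits.

Our example uses the Margulis–Gabber–Galil expander [17, Thm. 8.2]. For every $a$ there are eight permutations $T_y$ of $X=\mathbb Z_a^2$, indexed by $y\in\{0,1\}^3$, such that all $\varphi,\varphi':X\to\mathbb R$ of mean zero satisfy

$$\Big|\sum_{x,y}\varphi(x)\varphi'(T_yx)\Big|\le5\sqrt2\,\|\varphi\|_2\|\varphi'\|_2.\tag{1}$$

**Example 1** (switching protocols). Let $M\ge480$ and $a=\lfloor\sqrt{M/120}\rfloor$. The elements of $V=X\times\{0,1\}^3$ are called *wires*. Let $\sigma$ be the permutation $\sigma(x,y)=(T_yx,y)$ of $V$, and put

$$g=a^2,\qquad w=|V|=8g,\qquad L=\lceil1152\ln w\rceil,\qquad m=g(L+1),\qquad b=40m.$$

A *layer* has one *switch* for each $x\in X$, with a *setting* $z_x\in\{0,1\}^3$. It permutes the wires by

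$$(x,y)\mapsto\sigma(x,y\oplus z_x).$$

A *stage* consists of $L+1$ consecutive layers, so it has $m$ switches. The network consists of $J$ stages.

For every switch, Alice holds a *block* $(\alpha^1,\alpha^2,\alpha^3)$ of three $b$-bit strings, and Bob holds a block $(\beta^1,\beta^2,\beta^3)$. Bit $c$ of the setting is $\langle\alpha^c,\beta^c\rangle\bmod2$. We write $\alpha$ and $\beta$ for the parties' entire inputs. The *route* is the path through the network from a known initial wire $v_1$. It enters stage $j$ on the wire $v_j$.

The route is followed by a protocol with $15w\le M$ states, padded with unreachable states if necessary. The transcript is read in frames $t_1t_2t_3t_4$ of four bits. The state consists of a wire $(x,y)$ and the unfinished frame. When a frame ends, $\eta$ reads $t_3t_4$ as a number $c\in\{0,1,2,3\}$. If $c=0$, it applies $\sigma$. Otherwise it adds $t_2$ to bit $c$ of $y$.

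Each layer takes $3b+1$ frames. In frame $(c,i)\in\{1,2,3\}\times\{1,\dots,b\}$, the parties use their blocks for the current switch $x$. Alice sends $t_1=\alpha^c_i$, Bob sends $t_2=t_1\beta^c_i$, and the last two bits spell $c$. The final frame of the layer is $0000$.

A stage thus takes

$$n_0=4(3b+1)(L+1)=\Theta(M\log^2M)$$

transcript bits. The transcript determines the route and Alice's blocks along it.

## IV. Basic Concepts of the Converse

We shall regard the switches as becoming publicly *fixed* one after another, at a price of $\Omega(b)$ bits each. The other switches are *free*. The parties must eventually fix the switches on the route. The point of this section is that they cannot aim at these switches far in advance.

Inequalities and absolute values of vectors are coordinatewise. We write $e_u$ for the unit vector at $u$, and $p(U)=\sum_{u\in U}p(u)$.

### A. Exposed Wires

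Consider one stage in which $k$ switches have fixed settings. Draw the other settings independently and uniformly, and let $Q$ be the expected permutation matrix of the stage. It is doubly stochastic.

Let $f(u)$ be the expected number of fixed switches on the path that enters the stage at $u$. Exactly eight paths pass through each switch, so $\sum_uf(u)=8k$.

**Definition 2.** The wire $u$ is *exposed* if $f(u)>L/100$ or $k>gL/2304$.

**Lemma 1.** There is a nonnegative matrix $R$ with the following properties.

1. Every column of $R$ sums to at most $1$. The columns of unexposed wires sum to at most $3/4$.
2. If $p$ is a probability vector, $h\ge0$ and $p\le2/w+h$, then $Qp\le2/w+Rh$.

*Proof.* Let $\Delta(u)$ be the total variation distance between $Qe_u$ and the uniform distribution. We first show that

$$\Delta(u)^2\le\frac{18f(u)}L+\frac1{128}.\tag{2}$$

Let $\Lambda$ be the orthogonal projection of $\mathbb R^V$ onto the functions of $x$ alone. Consider the mean-zero functions of $x$ and the mean-zero functions of $T_yx$. By (1), unit vectors from these two subspaces have inner product at most $5\sqrt2/8<8/9$. The sum of the projections onto the two subspaces therefore has norm at most $1+8/9$. Consequently, every $\varphi\in\mathbb R^V$ with mean $\bar\varphi$ satisfies

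$$\tfrac19\|\varphi-\bar\varphi\|_2^2\le\|(I-\Lambda)\varphi\|_2^2+\|(I-\Lambda)(\varphi\circ\sigma^{-1})\|_2^2.\tag{3}$$

Number the layers $0,\dots,L$ and start a path at $u$. Let $\mu_i$ be the law of its wire in layer $i$, after the switch and before $\sigma$. Let $f_i$ be the probability that this switch is fixed, so that $f(u)=\sum_if_i$.

The law $\mu_{i+1}$ is obtained from $\mu_i'=\mu_i\circ\sigma^{-1}$ by averaging over the wires of each free switch. The resulting entropy increment, in nats, is

$$\delta_i=D(\mu_i'\|\mu_{i+1})\ge\big\|\sqrt{\mu_i'}-\sqrt{\mu_{i+1}}\big\|_2^2.$$

Both $\mu_i$ and $\mu_{i+1}$ are constant on each free switch of their own layer. A fixed switch contributes at most its probability mass to either of the following norms, so

$$\|(I-\Lambda)\sqrt{\mu_i}\|_2^2\le f_i,\qquad\|(I-\Lambda)\sqrt{\mu_i'}\|_2^2\le f_{i+1}+\delta_i.$$

For $\varphi=\sqrt{\mu_i}$, the quantity $\|\varphi-\bar\varphi\|_2^2$ is one minus the squared Bhattacharyya coefficient of $\mu_i$ and the uniform law. It is therefore at least their squared total variation distance. That distance is at least $\Delta(u)$, because the remaining steps are doubly stochastic. Summing (3) over $i<L$ gives $L\Delta(u)^2/9\le2f(u)+\ln w$, which implies (2).

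If $k>gL/2304$, all wires are exposed and $R=Q$ works. Otherwise the average of $f$ is $k/g\le L/2304$, and by (2) the average of $\Delta$ is at most $1/8$.

Consider the matrix with entries $\min\{Q(v,u),1/w\}$. Its column $u$ sums to $1-\Delta(u)$. Its row sums are at most $1$ and average at least $7/8$, so at most $w/4$ rows sum to less than $1/2$. Set those rows to zero, call the result $G$, and let $R=Q-G$.

If $u$ is unexposed, then $\Delta(u)\le1/2$ by (2). Column $u$ of $G$ then sums to at least $1/2-1/4$, which proves the first property.

In a nonzero row $v$ of $G$ we have $(Gp)(v)\le1/w$, while row $v$ of $R$ sums to at most $1/2$. Thus $(Qp)(v)\le1/w+1/w+(Rh)(v)$. In a zero row of $G$, the rows of $R$ and $Q$ coincide, and the second property is immediate. ∎

### B. Dense Rectangles

Let $F$ be the set of free switches, and let $\alpha$ be uniform on a set $\mathcal A$ of inputs. Write $\alpha_S$ for its blocks on a set $S$ of switches, and define

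$$\Psi_\delta(\mathcal A,F)=\max_{S\subseteq F,\ \xi}\Big[\log\Pr(\alpha_S=\xi)+(3-\delta)b|S|\Big].$$

The choice $S=\emptyset$ shows that $\Psi_\delta\ge0$. We call $\mathcal A$ *$\delta$-dense* on $F$ if $\Psi_\delta=0$. Shrinking $F$ cannot increase $\Psi_\delta$. Conditioning on an event of probability $\theta$ increases it by at most $\log(1/\theta)$.

The next lemma is the density-restoring partition of [12], with a second threshold tracked. Its proof is in the Appendix.

**Lemma 2** ($\delta$-restoration). The set $\mathcal A$ can be partitioned into parts $\mathcal A'$, each with a set $S\subseteq F$, such that $\alpha_S$ is constant on $\mathcal A'$ and $\mathcal A'$ is $\delta$-dense on $F\setminus S$. For $0\le\delta'\le\delta$, the part containing $\alpha$ satisfies

$$\mathbb E\,\Psi_{\delta'}(\mathcal A',F\setminus S)\le\Psi_{\delta'}(\mathcal A,F)+2-(\delta-\delta')b\,\mathbb E|S|.$$

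**Definition 3.** A rectangle $\mathcal A\times\mathcal B$ with free set $F$ is *regular* if both sides are $\frac14$-dense on $F$, and every switch outside $F$ has a constant setting on the rectangle.

Let $(\alpha,\beta)$ be uniform on a regular rectangle, and put $\rho=2^{-b/4}=2^{-10m}$. A *character* is a $\pm1$-valued parity of setting bits of free switches. If a character $\chi$ involves $s$ switches, then

$$\mathbb E\,\big|\mathbb E[\chi\mid\alpha]\big|\le\rho^s.\tag{4}$$

This is Lindsey's bound. Indeed, $\chi$ is the sign of an inner product of $d\ge bs$ bits of $\alpha$ with $d$ bits of $\beta$. On either side, each value of these bits has probability at most $\theta=2^{-d+bs/4}$. By Parseval's identity, $\mathbb E\big(\mathbb E[\chi\mid\alpha]\big)^2\le\theta\cdot2^d\theta\le2^{-bs/2}$, which gives (4).

Let $Z_j$ denote the free settings of stage $j$. There are at most $8^m$ characters of $Z_j$, and $8^m\rho\le1/2$. By (4) and Fourier inversion,

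$$\text{every value of }Z_j\text{ has at least half of its uniform probability.}\tag{5}$$

The joint law of all the $Z_j$ may still be far from uniform, since $b$ does not grow with $J$. The next subsection deals with this.

### C. Guessing the Route

For $p\in\mathbb R^V$, let $\Gamma(p)=\sum_{\{u,v\}}|p(u)-p(v)|$, the sum being over unordered pairs. Then $0\le\Gamma(p)\le w\|p\|_1$.

**Lemma 3.** Let $\pi$ be a random permutation matrix, and let $\chi$ be a $\pm1$-valued variable of mean zero on the same probability space. For every $p\in\mathbb R^V$,

$$\|\mathbb E[\chi\pi]\,p\|_1\le\Gamma(p)-\Gamma(\mathbb E[\pi]\,p).$$

*Proof.* Put $P=\pi p$, and order $V$ so that $\mathbb EP$ is nondecreasing. Since $\Gamma(P)=\Gamma(p)$, the right-hand side equals

$$2\,\mathbb E\sum_{u<v}\big(P(u)-P(v)\big)_+.$$

Let $p^\uparrow$ be the nondecreasing rearrangement of $p$, which is not random. Sorting $P$ by adjacent swaps exchanges each inverted pair of entries once. Hence $\|P-p^\uparrow\|_1\le2\sum_{u<v}(P(u)-P(v))_+$. Finally, $\mathbb E[\chi P]=\mathbb E[\chi(P-p^\uparrow)]$. ∎

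The following lemma is the core of the converse. Its additive constant is a total over all the stages.

**Lemma 4.** Let $(\alpha,\beta)$ be uniform on a regular rectangle. For each $j$, let $U_j$ be a set of unexposed wires of stage $j$, chosen as a function of $(\alpha,Z_j)$. Then

$$\sum_{j=1}^J\Pr(v_j\in U_j)\le\frac2w\sum_{j=1}^J\mathbb E|U_j|+8.$$

The same holds with $\beta$ in place of $\alpha$.

*Proof.* Expand the permutation matrix of stage $i$ in the characters of $Z_i$:

$$\pi_i=\sum_{\chi_i}\chi_i(Z_i)\,Q_{i,\chi_i}.$$

The coefficient of the trivial character is the matrix $Q_i$ of Subsection IV-A. Define $d_i$ by

$$e_{v_{i+1}}=Q_ie_{v_i}+d_i.$$

Then $d_i=\sum_\chi\chi\,\hat d_i(\chi)$, where $\chi=\chi_1\cdots\chi_i$ ranges over the characters with $\chi_i$ nontrivial, and

$$\hat d_i(\chi)=Q_{i,\chi_i}\cdots Q_{1,\chi_1}e_{v_1}.$$

Let $|\chi|$ be the number of nontrivial factors of $\chi$, and define the deterministic vectors

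$$a_i=8^m\sum_\chi\rho^{|\chi|}\,|\hat d_i(\chi)|.$$

We first bound their total mass. For any vector $p$ and any $i_0$, apply Lemma 3 with uniform settings and telescope. This gives

$$\sum_{i\ge i_0}\ \sum_{\chi_i\ne1}\|Q_{i,\chi_i}Q_{i-1}\cdots Q_{i_0}p\|_1\le8^m\,\Gamma(p)\le8^mw\|p\|_1.$$

Using this once for each nontrivial factor, we get $\sum_i\sum_{|\chi|=s}\|\hat d_i(\chi)\|_1\le(8^mw)^s$. Since $w\le8^m$, we have $\rho\,8^mw\le2^{-4m}$, and so

$$\sum_i\|a_i\|_1\le8^m\sum_{s\ge1}2^{-4ms}\le1.\tag{6}$$

Next fix $j$, and let $\chi$ be a character of the stages before $j$. Expand the indicator of $Z_j=\zeta$ in the characters $\chi'$ of $Z_j$. By (4),

$$\mathbb E\big|\mathbb E[\chi\mid\alpha,Z_j]\big|
=\mathbb E\sum_\zeta\big|\mathbb E[\chi\,\mathbf 1(Z_j=\zeta)\mid\alpha]\big|
\le\sum_{\chi'}\mathbb E\big|\mathbb E[\chi\chi'\mid\alpha]\big|
\le8^m\rho^{|\chi|}.$$

Therefore

$$\mathbb E\big|\mathbb E[d_i\mid\alpha,Z_j]\big|\le a_i\qquad\text{for all }i<j.\tag{7}$$

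The vectors $p_i=\mathbb E[e_{v_i}\mid\alpha,Z_j]$ are probability vectors, and $p_{i+1}=Q_ip_i+\mathbb E[d_i\mid\alpha,Z_j]$. Let $R_i$ be the matrix of Lemma 1 for stage $i$. By induction, $p_i\le2/w+h_i$ for $i\le j$, where

$$h_1=e_{v_1},\qquad h_{i+1}=R_ih_i+\big|\mathbb E[d_i\mid\alpha,Z_j]\big|.$$

By (7), $\mathbb Eh_j\le\bar h_j$, where

$$\bar h_1=e_{v_1},\qquad\bar h_{i+1}=R_i\bar h_i+a_i.$$

This last recursion is the same for every $j$. Writing $E_j$ for the set of exposed wires of stage $j$, we obtain

$$\Pr(v_j\in U_j)=\mathbb E\,p_j(U_j)\le\frac2w\,\mathbb E|U_j|+\bar h_j(V\setminus E_j).$$

The column sums in Lemma 1 give

$$\|\bar h_{j+1}\|_1\le\|\bar h_j\|_1-\tfrac14\bar h_j(V\setminus E_j)+\|a_j\|_1.$$

Summing over $j$ and using (6), we find $\sum_j\bar h_j(V\setminus E_j)\le8$. The argument is symmetric in $\alpha$ and $\beta$. ∎

## V. Losing a Factor of $M$ with $M$ States

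**Theorem 1.** There is an absolute constant $K$ with the following property. For every $M\ge2$ there is a state-advance function $\eta$ on $M$ states such that, over any DMC of capacity $C$, a scheme with $N$ uses and $r\ge1$ turns that simulates all length-$n$ protocols with this $\eta$ with error probability at most $1/3$ satisfies

$$n\le K\left(\frac{NC}M+rM\log^2M\right).$$

*Proof.*

**Step 1: Removing the channel.** We use the one-shot reverse Shannon theorem [18]. With shared randomness, one use of a DMC of capacity $C'$ can be simulated exactly by one prefix-free message. For every input, the expected length of this message is at most $C'+2\log(C'+1)+O(1)$.

All the channel inputs of a turn are determined when the turn begins. We can therefore apply the theorem to each turn, viewed as one use of a product channel. The result is a noiseless protocol with $r$ messages, of expected total length at most $4NC+O(r)$.

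If $M<480$, take any $\eta$ and let Alice's transmission functions be independent uniform constants. Fano's inequality gives $n=O(NC+r)$, which suffices.

If $M\ge480$, use Example 1 with $J=\lfloor n/n_0\rfloor$, padding the transcript with zeros. Draw $\alpha$ and $\beta$ uniformly, and fix all other randomness. Let $H$ be the entropy of the messages of the resulting deterministic protocol, and let $P_c$ be the probability that Bob's output is correct. We shall prove

$$J\left(P_c-\tfrac16\right)\le O\left(\frac H{bm}+r\right).\tag{8}$$

On average over the fixed randomness, $P_c\ge2/3$ and $H\le4NC+O(r)$. Since $n<n_0(J+1)$ and $n_0/(bm)=O(1/M)$, the theorem follows from (8).

**Step 2: Keeping the rectangle regular.** For the analysis, we make the parties reveal additional information. Initially all switches are free and the rectangle of all inputs is regular. Each message is replaced by the following *move*.

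1. The speaker sends the message, applies a $\frac18$-restoration to its side of the rectangle, and names the part containing its input. The switches of the associated set become fixed. We call them *primary*.
2. As long as the most recent set $S$ is nonempty, the party that did not produce $S$ announces the settings on $S$. It knows them, because its counterpart's blocks on $S$ are now constant. It then applies a $\frac14$-restoration to its own side and names its part. The switches of the new set become fixed. We call them *secondary*.

The loop terminates because the free set shrinks. At termination, neither side has changed since it was last dense, and the settings of all fixed switches have been announced. The rectangle is therefore regular again. Given everything revealed, the inputs are uniform on it.

Let $k$ be the total number of switches fixed in the $r$ moves, and let $k'$ be the number of secondary ones.

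Consider the sum of $\Psi_0$ over the two sides. It starts at zero and is nonnegative. In expectation, the original messages add at most $H$ to it, and the primary restorations add at most $2r$. An announcement on a nonempty set $S$, together with the following restoration, adds at most $3|S|+2\le5|S|$. By Lemma 2, each fixed switch subtracts at least $b/8$. Thus

$$\frac b8\,\mathbb Ek\le H+2r+5\,\mathbb Ek.$$

Now consider the sum of $\Psi_{1/8}$. A message followed by a primary restoration resets the speaker's term to zero, so it cannot increase the sum. Announcements and secondary restorations add at most $5\,\mathbb Ek$ in total, and each secondary switch subtracts $b/8$. Since $b\ge80$, we conclude that

$$\mathbb Ek\le\frac{16(H+2r)}b,\qquad\mathbb Ek'\le\frac{40}b\,\mathbb Ek=\frac{\mathbb Ek}m.\tag{9}$$

**Step 3: Few wires are ever exposed.** Let $E_j^t$ be the set of exposed wires of stage $j$ after move $t$, so that $E_j^0=\emptyset$. Put $E_j^*=\bigcup_tE_j^t$, and let $k_j$ be the final number of fixed switches in stage $j$.

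Follow the path from a wire $u$ through stage $j$ under the true settings. Let $Y_u$ count the switches on this path that are eventually fixed. Then $\sum_uY_u=8k_j$.

Consider the first move, if any, after which $f(u)>L/100$. By (5), the conditional expectation of $Y_u$ at that point is at least $L/200$. Such a move therefore exists with probability at most $200\,\mathbb EY_u/L$. Applying Markov's inequality to the other condition in Definition 2, we get

$$\frac{\mathbb E|E_j^*|}w\le\frac{(200+2304)\,\mathbb Ek_j}{gL}=O\left(\frac{\mathbb Ek_j}m\right).\tag{10}$$

**Step 4: Few exposed wires are on the route.** Let $\tilde E_j^t$ be the set of wires that would be exposed after move $t$ if that move fixed only its primary switches, with their true settings. Define

$$U_j^t=\tilde E_j^t\setminus\bigcup_{t'<t}E_j^{t'}.$$

Condition on the history before move $t$. The primary switches are then determined by the speaker's input, and their settings in stage $j$ are part of $Z_j$. So Lemma 4 applies to $U_1^t,\dots,U_J^t$.

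If move $t$ fixes no secondary switch in stage $j$, then $U_j^t$ is exactly the set of wires of that stage that are exposed for the first time. At most $k'$ pairs $(t,j)$ fail this condition. Hence

$$\sum_{t,j}|U_j^t|\le\sum_j|E_j^*|+wk'$$

and

$$\sum_j\mathbf 1(v_j\in E_j^*)\le k'+\sum_{t,j}\mathbf 1(v_j\in U_j^t).$$

Lemma 4, (9) and (10) now yield

$$\sum_j\Pr(v_j\in E_j^*)\le3\,\mathbb Ek'+\frac2w\sum_j\mathbb E|E_j^*|+8r=O\left(\frac H{bm}+r\right).\tag{11}$$

**Step 5: A correct output exposes the route.** Condition on the final rectangle and on $\beta$. Bob's output is then determined. It specifies a route and a value for each of Alice's blocks along that route. If this route contains a free switch, density shows that the output is correct with probability at most $2^{-11b/4}<1/6$.

So, with probability at least $P_c-1/6$, every switch on the true route is fixed. In that event $f(v_j)=L+1$ in every stage, and every $v_j$ is exposed. The left-hand side of (11) is therefore at least $J(P_c-1/6)$. This proves (8). ∎

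The consequences for capacity are immediate.

**Theorem 2.** For every $M\ge2$ and every DMC $W$ of capacity $C>0$,

$$\frac{2C}{M+1}\le\mathsf C_{\mathsf V}(\boldsymbol\Phi_M,W)\le\frac{KC}M$$

and

$$\frac{2C}{M+1}\le\mathsf C_{\mathsf I}(\boldsymbol\Phi_M,W)\le K\left(\frac CM+M\log^2M\right).$$

In particular, $\mathsf C_{\mathsf I}(\boldsymbol\Phi_M,W)=\Theta(C/M)$ whenever $C\ge M^2\log^2M$, and

$$\inf_W\frac{\mathsf C_{\mathsf I}(\boldsymbol\Phi_M,W)}{C(W)}=\Theta\left(\frac1M\right).$$

*Proof.* For achievability, Alice block-encodes her $\lceil n/2\rceil$ transmission functions, using $M$ bits for each. Bob computes the transcript and block-encodes his $\lfloor n/2\rfloor$ bits of it. This takes two turns. The upper bounds follow from Theorem 1, with $r=o(n)$ and $r\le N$ respectively. ∎

Theorem 1 also covers latency. Suppose no channel input can depend on the outputs of the preceding $d-1$ uses. Each window of $d$ uses can then be reordered into two turns. Every scheme therefore has rate $O(C/M)$ once $dC\ge M^2\log^2M$, even over a binary-input channel.

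We turn to Markovian protocols. Almost all of them can be simulated vertically at rate $C$ [1, Thm. 2]. The worst ones lose nearly the full factor $M$.

**Theorem 3.** Let $M\ge2$ be a power of two. Over every DMC of capacity $C$, the vertical capacity of Markovian protocols with $M$ states is $O(C\log M/M)$.

*Proof.* We may assume $M\ge512$, since the capacity is at most $C$. Let $s$ be the largest even integer not exceeding $\log M$. View the last $s$ transcript bits as $s$ cells that are overwritten cyclically, Alice writing the odd cells and Bob the even cells. Each new value may be any function of the $s$ cells. Call $s$ consecutive steps a *sweep*.

Store the wire of Example 1 in cells $3,\dots,s$, using three of them for $y$. There is room, since $g\le M/120\le2^{s-5}$. One sweep implements a frame $(c,i)$: Alice writes $t_1$ in cell 1, Bob writes $t_2$ in cell 2, and the remaining cells are updated by a public rule.

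Every permutation of $\{0,1\}^d$ is a composition of $2d-1$ permutations that each change a single coordinate [19]. Thus $\sigma$ can be applied in at most $2s\le3b$ sweeps.

A switching protocol is in this way converted into a Markovian protocol that is longer by a factor $O(\log M)$. Each party performs the conversion locally, and the new transcript determines the old one. The bound proved for switching protocols in Theorem 1 gives the claim. ∎

## VI. Achieving Shannon Capacity with Aperiodic Protocols

The stages of Example 1 permute the wires. We now show that if the dynamics cannot permute any set of states nontrivially, there is no loss.

The *composite functions* of a protocol are $\nu_i(s)=\eta(s,\psi_i(s))$. Let $\mathcal T$ be a monoid of maps $\mathcal S\to\mathcal S$. It is *aperiodic* if every $\gamma\in\mathcal T$ satisfies $\gamma^k=\gamma^{k+1}$ for some $k$. Let $\boldsymbol\Phi(\mathcal T)$ be the family of protocols whose composite functions all lie in $\mathcal T$.

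**Example 2.** The nondecreasing maps of an ordered state space form an aperiodic monoid. In the three-state disjointness protocol of [1, Sec. VI], the composite functions map $(0,1,2)$ to $(0,0,2)$, $(1,2,2)$ or $(0,2,2)$. All three are nondecreasing.

**Theorem 4.** For every fixed aperiodic $\mathcal T$ and every DMC $W$ of capacity $C$,

$$\mathsf C_{\mathsf V}(\boldsymbol\Phi(\mathcal T),W)=\mathsf C_{\mathsf I}(\boldsymbol\Phi(\mathcal T),W)=C.$$

The scheme requires only private randomness at Alice's side.

*Proof.* The family contains all non-interactive protocols, by taking $\eta(s,\tau)=s$. This gives the upper bound.

For achievability we guess the initial states of the rows and repair the wrong guesses. Write products from left to right in time. We use two standard facts about Green's relations in a finite monoid [20].

- If $\gamma=u\gamma'$ and $\mathcal T\gamma\mathcal T=\mathcal Tu\mathcal T$, then $\gamma\mathcal T=u\mathcal T$. Likewise, if $\gamma=\gamma'v$ and $\mathcal T\gamma\mathcal T=\mathcal Tv\mathcal T$, then $\mathcal T\gamma=\mathcal Tv$.
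- If $\mathcal T$ is aperiodic, the pair $(\gamma\mathcal T,\mathcal T\gamma)$ determines $\gamma$.

Assume $n$ is even, and extend $(\nu_i)$ periodically for the analysis. For an interval of times $(t,t']$ with product $\gamma$, put $h(t,t']=|\mathcal T\gamma\mathcal T|$. Enlarging the interval can only shrink this ideal.

Fix an integer $A$ and a number $\varepsilon>0$. Let $q$ be an even integer of order $n^{1/(2A+3)}$, and put $\ell_j=q^{2j+2}$ for $0\le j\le A$. Let $h_j$ be the average of $h(t,t+\ell_j]$ over even $t$ modulo $n$. Then

$$|\mathcal T|\ge h_0\ge\dots\ge h_A\ge1.$$

Alice draws $j\in\{0,\dots,A-1\}$ and an even offset in $[0,\ell_{j+1})$, both uniformly, and sends them to Bob. Starting at the offset, the protocol is cut into *tables* of length $\ell_{j+1}$, each with $q$ rows of length $q\ell_j$.

To *disclose* an interval means to exchange its transmission functions, at $M$ bits per time step. The two leftover intervals at the ends have length $o(n)$ and are disclosed. The tables are processed in order. For a table starting at $t_0$, the state $s_{t_0}$ is known, and the parties proceed as follows.

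1. They disclose the first $\ell_j$ steps of the table and the last $\ell_j$ steps of each row.
2. For a row starting at $t>t_0$, let $u$ and $v$ be the products over $(t_0,t_0+\ell_j]$ and $(t-\ell_j,t]$. They look for the unique $\gamma$ with $\gamma\mathcal T=u\mathcal T$ and $\mathcal T\gamma=\mathcal Tv$, and guess that $s_t=\gamma(s_{t_0})$. If there is no such $\gamma$, they guess a default state.
3. They simulate all the rows in parallel from these states, sending one $q$-bit column at a time.
4. They go through the rows in order. Whenever the true initial state of a row differs from the guess, they disclose that row and recompute it.

In the absence of channel errors, this produces the correct transcript.

By the two facts above, the guess at $t$ is correct if $h(t_0,t]$ equals both $h(t_0,t_0+\ell_j]$ and $h(t-\ell_j,t]$. A wrong guess therefore implies

$$h(t_0,t_0+\ell_{j+1}]<h(t_0,t_0+\ell_j]\qquad\text{or}\qquad h(t-\ell_{j+1},t]<h(t-\ell_j,t].$$

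Since $h$ is an integer, each inequality holds for at most a fraction $h_j-h_{j+1}$ of the even times. Averaged over the offset, the total length of the wrongly guessed rows is at most $2n(h_j-h_{j+1})$. Averaged also over $j$, it is at most $2n|\mathcal T|/A$. By Markov's inequality, Step 4 costs at most $\varepsilon n$ bits in total, except with probability $2M|\mathcal T|/(\varepsilon A)$.

Step 1 costs $o(n)$ bits in total, and Step 3 costs at most $n$. In every disclosure the two parties send equally many bits. With $o(n)$ bits of padding, all the communication can therefore be arranged in alternating blocks of $q$ bits.

Reserve $\lceil(1+2\varepsilon)n/q\rceil$ such blocks in advance, and protect each by a code of any fixed rate below $C$ with error probability $e^{-\Omega(q)}$. There are $o(n)$ turns, and the total error probability is at most $2M|\mathcal T|/(\varepsilon A)+o(1)$. Let $A$ grow sufficiently slowly with $n$, and then let $\varepsilon\to0$. ∎

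## VII. Concluding Remarks

The two-state theorem of [1] holds over every DMC. For $M$ states, the best guarantee of that generality is a $\Theta(1/M)$ fraction of the Shannon capacity. The same fraction is the limit of vertical simulation on each individual DMC. The obstruction comes from permutations of the states: with private randomness, aperiodic protocols lose nothing, even when computing their future states is as hard as disjointness.

Several quantitative questions remain. We have not optimized $K$, and the converse is informative only for large $M$. We do not know whether the factor $\log M$ in Theorem 3 is necessary. We also do not expect the term $rM\log^2M$ in Theorem 1 to be optimal. Reducing it would extend the conclusion $\mathsf C_{\mathsf I}=\Theta(C/M)$ to capacities below $M^2\log^2M$.

## Appendix: Proof of Lemma 2

We remove parts from $\mathcal A$ one at a time. Suppose a fraction $\theta$ of $\mathcal A$ remains. Choose an inclusion-maximal $S\subseteq F$ for which some event $\alpha_S=\xi$ has probability at least $2^{-(3-\delta)b|S|}$ within the remainder. The empty set always qualifies. The next part $\mathcal A'$ consists of the remaining inputs with $\alpha_S=\xi$. By maximality, it is $\delta$-dense on $F\setminus S$.

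For $S'\subseteq F\setminus S$ and any value $\xi'$,

$$\Pr(\alpha_{S'}=\xi'\mid\mathcal A')\le\frac{2^{\Psi_{\delta'}(\mathcal A,F)-(3-\delta')b(|S|+|S'|)}}{\theta\,2^{-(3-\delta)b|S|}}.$$

It follows that

$$\Psi_{\delta'}(\mathcal A',F\setminus S)\le\Psi_{\delta'}(\mathcal A,F)+\log\frac1\theta-(\delta-\delta')b|S|.$$

The average of $\log(1/\theta)$ over the parts, weighted by their sizes, is a lower Riemann sum for $\int_0^1\log(1/x)\,dx=\log e<2$. ∎

## References

[1] A. Ben-Yishai, Y.-H. Kim, R. Oshman, and O. Shayevitz, "On the interactive capacity of finite-state protocols," arXiv:2001.00499, 2020.

[2] L. J. Schulman, "Communication on noisy channels: A coding theorem for computation," in *Proc. FOCS*, 1992.

[3] G. Kol and R. Raz, "Interactive channel capacity," in *Proc. STOC*, 2013.

[4] B. Haeupler, "Interactive channel capacity revisited," in *Proc. FOCS*, 2014.

[5] B. Haeupler and A. Velingker, "Bridging the capacity gap between interactive and one-way communication," in *Proc. SODA*, 2017.

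[6] A. Ben-Yishai, Y.-H. Kim, O. Ordentlich, and O. Shayevitz, "A lower bound on the essential interactive capacity of binary memoryless symmetric channels," arXiv:1908.07367.

[7] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, 1993.

[8] A. Yehudayoff, "Pointer chasing via triangular discrimination," *Combin. Probab. Comput.*, 2020.

[9] X. Mao, G. Yang, and J. Zhang, "Gadgetless lifting beats round elimination: Improved lower bounds for pointer chasing," in *Proc. ITCS*, 2025.

[10] J.-F. Raymond, P. Tesson, and D. Thérien, "An algebraic approach to communication complexity," in *Proc. ICALP*, 1998.

[11] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman, "Rectangles are nonnegative juntas," *SIAM J. Comput.*, 2016.

[12] M. Göös, T. Pitassi, and T. Watson, "Query-to-communication lifting for BPP," in *Proc. FOCS*, 2017.

[13] A. Chattopadhyay, Y. Filmus, S. Koroth, O. Meir, and T. Pitassi, "Query-to-communication lifting using low-discrepancy gadgets," *SIAM J. Comput.*, 2021.

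[14] M. Braverman, A. Rao, R. Raz, and A. Yehudayoff, "Pseudorandom generators for regular branching programs," *SIAM J. Comput.*, 2014.

[15] O. Reingold, T. Steinke, and S. Vadhan, "Pseudorandomness for regular branching programs via Fourier analysis," in *Proc. RANDOM*, 2013.

[16] C. H. Lee, E. Pyne, and S. Vadhan, "Fourier growth of regular branching programs," in *Proc. RANDOM*, 2022.

[17] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bull. Amer. Math. Soc.*, 2006.

[18] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, "The communication complexity of correlation," *IEEE Trans. Inf. Theory*, 2010.

[19] V. E. Beneš, *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.

[20] J.-É. Pin, *Varieties of Formal Languages*. Plenum, 1986.
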